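\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\LG}{\mathscr{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[Identifying a finite-server network from snapshots]{Identifying a finite-server queueing network\\ from sparse, censored queue-length snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stable open network of first-come, first-served queues with finitely many servers, Poisson arrivals, and Markovian routing without self-transitions. The only data are snapshots of the queue lengths, in which each customer is counted with an unknown, station-dependent probability. The snapshots are taken with a known period, or at the unrecorded epochs of a Poisson process of known rate. Suppose that the service times are unbounded and non-lattice, with finite means. We prove that then, however sparse the sampling, the law of the data determines the routing matrix, the arrival rates and the observation probabilities. If the numbers of servers are known, it also determines the entire service-time distributions. A method-of-moments estimator of these quantities is strongly consistent on relatively compact parameter sets. In an injective analytic family of phase-type networks it has the square-root rate at almost every parameter. Under periodic sampling, identifiability can fail if the numbers of servers are infinite, and also if the service times are bounded.

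\medskip\noindent
{\sc Keywords.} Generalized Jackson network $\circ$ identifiability $\circ$ periodic sampling $\circ$ method of moments
\end{abstract}

\maketitle

\section{Introduction}

The performance of a queueing network is computed from its arrival rates, service-time distributions and routing matrix. Often none of these can be measured directly. A monitoring system typically reports, at regular intervals, how many customers it sees at each station. It does not follow individual customers, it may miss some of them, and many services can take place between two reports. This raises an inverse problem: can the network be reconstructed from such counts?

Gupta, Mandjes, Ravner and Wang \cite{GMRW} studied this problem for networks of \emph{infinite-server} queues observed at Poisson times. Customers in such a network move independently, so that the covariances of the counts can be computed and inverted. This yields an estimator of the routing matrix and the arrival rates, which they prove to be consistent, under an invertibility condition, when the service-time distributions are known and all customers are observed. The first problem that they pose for future research is to treat networks of single-server queues, in which customers have to wait.

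In this paper we solve the identification problem for such networks, and more generally for any finite numbers of servers. We also allow \emph{periodic} sampling, which is the usual design in practice. There are two obstacles. With waiting and general service times, no formula is available even for the mean queue lengths. Moreover, periodic sampling causes aliasing: for every period there is an infinite-server ring with exponential service times whose snapshots have exactly the same law as those of the reversed ring (Section~\ref{sec:ex}). One might expect that waiting makes matters worse. In fact it removes the aliasing.

\medskip

Our main result, Theorem~\ref{thm:id}, concerns stable networks with Poisson arrivals and no self-transitions, whose service times are unbounded and non-lattice with finite means. It states that the law of the censored snapshots determines the routing matrix, the arrival rates and the observation probabilities. This holds for every known sampling period and every known Poisson sampling rate, and the numbers of servers need not be known. If they are known, then the service-time distributions are determined as well, including their behavior on time scales far below the sampling period. Theorem~\ref{thm:cons} shows that a method-of-moments estimator of all these quantities is strongly consistent on any relatively compact, possibly nonparametric, parameter set. Theorem~\ref{thm:rate} shows that, in an injective analytic family of phase-type networks, its error after $m$ snapshots is of order $m^{-1/2}$ at almost every parameter.

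The proof replaces moment formulas by two steps. First we condition on an observable event on which all queues are long and every station has recently completed a service. The servers then act as independent renewal processes, and the data reveal the long-run cumulant generating function $\Psi$ of the net flow. This function is a sum with one term per station, and each term involves both an unknown function and an unknown row of the routing matrix. The second step separates these terms by studying the singularities of $\Psi$ along the coordinate hyperplanes. It turns out that two routing matrices can produce the same $\Psi$ only if some service time is lattice.

\medskip

We next discuss related work; see \cite{ANT,BKV} for surveys. For infinite-server networks, nonparametric estimators based on the external arrival and departure processes are given in \cite{WL,EW}. For a single queue with waiting, \cite{RBM,Rav} estimate the input from Poisson samples of the workload, and \cite{RTP} estimates the rates of an M/M/$c$ queue from queue lengths. For networks with waiting, Sutton and Jordan \cite{SJ} develop Bayesian inference from traces of individual jobs. Glynn and Mandjes \cite{GM} recently gave conditions under which a single-server network with exponential service times is identifiable from the times and places at which customers enter and leave it. We are not aware of an earlier identifiability theorem for queue-length snapshots of networks with waiting and general service times.

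That two Markov chains can share a periodic skeleton was observed by Speakman \cite{Spe}. See \cite{BS} for the statistical consequences, and \cite{DG} for estimation under random sampling.

Several ingredients of our proof are known. The exponent of a renewal process is classical \cite{GW}, and functions of the form $\Psi$ are used to study tail asymptotics of generalized Jackson networks \cite{Miy}. Conditioning on extreme observations is known in econometrics as identification at infinity \cite{Cha}, and large deviations have been used for inference in Gaussian queues \cite{ZM}. Eliminating unknown functions from a functional equation by differentiation goes back to Abel; see \cite{PP}.

\medskip

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:free} analyzes the network when all queues are long. Identifiability is proved in Section~\ref{sec:id}, consistency in Section~\ref{sec:est}, and the rate for phase-type families in Section~\ref{sec:ph}. Section~\ref{sec:ex} contains two counterexamples, and Section~\ref{sec:concl} lists open problems.

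\section{Model and objectives}\label{sec:model}

The network has $n\in\mathbb N$ stations. Station $i$ has $c_i\in\mathbb N$ identical servers and an unlimited waiting room, and serves customers in order of arrival. The following primitives are mutually independent.

\begin{itemize}
\item[$\circ$] \emph{External arrivals.} Customers enter at station $i$ according to a Poisson process of rate $\lambda_i\geqslant0$.
\item[$\circ$] \emph{Service times.} Those at station $i$ are independent copies of a strictly positive random variable $G_i$ with finite mean. We write $\LG_i(s):=\E[e^{-sG_i}]\in(0,\infty]$ for $s\in\mathbb R$.
\item[$\circ$] \emph{Routing.} After service at $i$, a customer moves to $j$ with probability $q_{ij}$, and leaves with probability $q_{i0}:=1-\sum_{j=1}^nq_{ij}$. The matrix $Q=(q_{ij})_{i,j=1}^n$ has zero diagonal and spectral radius less than one.
\end{itemize}

\begin{remark}
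The condition $q_{ii}=0$ is a normalization. Self-transitions can be absorbed into the service time, which becomes a geometric sum, without changing the law of the queue lengths.\hfill$\Diamond$
\end{remark}

Let $\bs M(t)$ be the right-continuous vector of the numbers of customers at the stations, including those in service. It is sampled in one of two ways:
\begin{itemize}
\item[(S1)] at the multiples of a known period $\Delta>0$;
\item[(S2)] at the epochs of an independent Poisson process of known rate $\beta>0$. The epochs themselves are not recorded.
\end{itemize}
At every sampling epoch, each customer at station $i$ is counted with probability $p_i\in(0,1]$, independently of everything else. The data are the resulting count vectors $\bs N_1,\bs N_2,\ldots$

The parameter is $\theta=(Q,\bs\lambda,\bs p,\bs c,\bs G)$, where $\bs G$ stands for the service-time distributions. Let $\mathscr T$ be the set of all parameters as described above. We give $(Q,\bs\lambda,\bs p,\bs c)$ the Euclidean topology, and use the Wasserstein distance $\int_0^\infty|\PP(G\leqslant t)-\PP(G'\leqslant t)|\,{\rm d}t$ for service times. Convergence in this distance is weak convergence together with convergence of the means. The effective arrival rates and the loads are
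\[
\bs\lambda^{\rm eff}:=(I-Q^\top)^{-1}\bs\lambda,\qquad \varrho_i:=\lambda_i^{\rm eff}\,\E[G_i].
\]

We call $\theta$ \emph{stable} if all $\lambda_i^{\rm eff}$ are positive and the time between successive epochs at which the network becomes empty has finite mean. The classical criterion for the latter is $\varrho_i<c_i$ for all $i$; see \cite{Sig,Dai}. We shall not need that criterion. A stable network is regenerative, and we always work with its stationary version, indexed by $t\in\mathbb R$. It satisfies $\PP(\bs M(0)=\bs0)>0$, services at station $i$ are completed at rate $\lambda_i^{\rm eff}$, and by Little's law
\begin{equation}\label{eq:little}
\E[\min\{M_i(0),c_i\}]=\lambda_i^{\rm eff}\,\E[G_i].
\end{equation}

For stable $\theta$, let $\mathcal L(\theta)$ be the law of $(\bs N_k)_{k\geqslant1}$ under the sampling scheme in use. Convergence of such laws means convergence of the finite-dimensional distributions. These live on countable sets, so they then converge in total variation. Our objective is to recover $\theta$ from $\mathcal L(\theta)$. The following condition is imposed on the true network only.

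\begin{assumption}\label{ass}
Each $G_i$ is \emph{unbounded}, i.e., $\PP(G_i>t)>0$ for all $t$, and \emph{non-lattice}, i.e., not concentrated on $\{a,2a,3a,\ldots\}$ for any $a>0$.
\end{assumption}

This covers the phase-type, gamma, Weibull, lognormal and Pareto distributions, as well as their shifts to the right.

We shall use one elementary bound repeatedly. Index the servers by $a$, and let $i(a)$ be the station of server $a$. For the services that start after time $0$, give each server its own sequence $\sigma_{a,1},\sigma_{a,2},\ldots$ of service times, with renewal counting process $U_a(\cdot)$. Let $\bs A(t)$ count the external arrivals in $(0,t]$. Then the number of external arrivals and service completions in $(0,t]$ is at most
\begin{equation}\label{eq:Xi}
\Xi(t):=\sum_{i=1}^nA_i(t)+\sum_a\big(1+U_a(t)\big).
\end{equation}
This variable is independent of the history up to time $0$ and of the residual service times. Since $\PP(U_a(t)\geqslant l)\leqslant e^t\LG_{i(a)}(1)^l$, it is tight along every sequence of parameters that converges in $\mathscr T$.

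\section{The network with long queues}\label{sec:free}

As long as all servers are busy, the increments of $\bs M$ are driven by independent renewal processes. In this section we compute the exponent of these increments, and show that this regime can be reached by conditioning on snapshots.

\subsection{Auxiliary results}
Let $G$ be a strictly positive random variable with finite mean and transform $\LG$. Define
\[
\psi(w):=\inf\{s\in\mathbb R:\ w\,\LG(s)\leqslant1\},\qquad w>0.
\]
This function is non-decreasing and has the following properties.
\begin{itemize}
\item[(a)] We have $\psi(1/\LG(s))=s$ for $s\geqslant0$. Hence $\psi(1)=0$, the right derivative at $1$ is $1/\E[G]$, and $\psi(w)\to\infty$ as $w\to\infty$. The restriction of $\psi$ to $[1,\infty)$ determines the law of $G$.
\item[(b)] By Jensen's inequality, $(\log w)/\E[G]\leqslant\psi(w)\leqslant0$ for $w\in(0,1]$.
\item[(c)] The function $\psi$ is real-analytic on $(0,\infty)$, except possibly at one point.
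\end{itemize}
To see (c), put $s_*:=\inf\{s:\LG(s)<\infty\}$ and $w_*:=1/\LG(s_*+)\in[0,1]$. On $(w_*,\infty)$ the function $\psi$ is the inverse of $1/\LG$, which is analytic with positive derivative. On $(0,w_*]$ it equals $s_*$.

The next lemma is a version of a classical fact \cite{GW}. We include a proof because we need uniformity in $u$, and make no assumption on the tail of $G$.

\begin{lemma}\label{lem:ren}
Let $U(t)$ be the number of renewals in $(0,t]$ of a renewal process with inter-renewal times distributed as $G$. For every $w>0$, uniformly in $u\geqslant0$,
\[
\lim_{t\to\infty}\frac1t\log\E\big[w^{U(u+t)-U(u)}\big]=\psi(w).
\]
\end{lemma}

\begin{proof}
Let $0=\tau_0<\tau_1<\cdots$ be the renewal epochs, and put
\[f(t):=\E[w^{U(t)}]=\sum_{l\geqslant0}w^l\,\PP(\tau_l\leqslant t<\tau_{l+1}).\]
If $s>\psi(w)$, then $w\LG(s)<1$. For $s\geqslant0$ we have $\PP(\tau_l\leqslant t)\leqslant e^{st}\LG(s)^l$, and for $s<0$ we have $\PP(\tau_{l+1}>t)\leqslant e^{st}\LG(s)^{l+1}$. In both cases $f(t)\leqslant Ce^{st}$ for all $t\geqslant0$.

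If $s<\psi(w)$, then $w\,\E[e^{-sG};G\leqslant b]>1$ for some finite $b$. Hence there is an $\tilde s>s$ for which $w\,e^{-\tilde sx}\bs1\{x\leqslant b\}\,\PP(G\in{\rm d}x)$ is a probability distribution. Changing to this distribution up to the stopping time $U(t)+1$ gives
\[
f(t)\geqslant w^{-1}\,\tilde\E\big[e^{\tilde s\,\tau_{U(t)+1}}\big]\geqslant w^{-1}e^{-|\tilde s|b}\,e^{st}.
\]

Now let $Y_u:=\tau_{U(u)+1}-u$, so that
\begin{equation}\label{eq:over}
\E\big[w^{U(u+t)-U(u)}\big]=\PP(Y_u>t)+w\,\E[f(t-Y_u);Y_u\leqslant t].
\end{equation}
An interval of unit length contains on average at most $1+\E[U(1)]$ renewal epochs. Decomposing according to the last epoch in $[0,u]$, we find
\[
\PP(Y_u>x)\leqslant(1+\E[U(1)])\sum_{j\geqslant0}\PP(G>x+j).
\]
Since $\E[G]<\infty$, the family $(Y_u)$ is tight, and \eqref{eq:over} yields the uniform lower bound. For $s>\psi(w)$, the right-hand side of \eqref{eq:over} is at most $C'e^{st}(1+\E[e^{-sY_u}])$. The last expectation is bounded in $u$. This is clear if $s\geqslant0$. If $s<0$, choose $s'\in(\psi(w),s)$. Then $\PP(G>x)\leqslant\LG(s')e^{s'x}$, so $\PP(Y_u>x)=O(e^{s'x})$ uniformly in $u$. This proves the uniform upper bound.
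\end{proof}

\subsection{Free processes and their exponent}
Let $\bs e_1,\ldots,\bs e_n$ be the unit vectors, and $\bs e_0:=\bs0$. A \emph{free process} with parameter $\theta\in\mathscr T$ is a process of the form
\begin{equation}\label{eq:free}
\bs X(t)=\bs A(t)+\sum_a\sum_{l=1}^{D_a(t)}\big(\bs e_{J_{a,l}}-\bs e_{i(a)}\big),\qquad t\in\Delta\mathbb N,
\end{equation}
with the following ingredients. The arrivals $\bs A$ and the service times $\sigma=(\sigma_{a,l})$ are as in \eqref{eq:Xi}. The routing decisions $J=(J_{a,l})$ are independent, with $\PP(J_{a,l}=j)=q_{i(a)j}$ for $0\leqslant j\leqslant n$. The initial residual service times $R=(R_a)$ take values in $[0,\infty]$, have an arbitrary joint law, and are independent of $\sigma$. With $\tau_{a,l}:=R_a+\sigma_{a,1}+\cdots+\sigma_{a,l}$, the integers $D_a(t)$ satisfy
\begin{equation}\label{eq:D}
\#\{l\geqslant0:\tau_{a,l}<t\}\leqslant D_a(t)\leqslant\#\{l\geqslant0:\tau_{a,l}\leqslant t\}.
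\end{equation}
Finally, $\bs A$, $J$ and $(R,\sigma,D)$ are independent.

Thus a completion that coincides with a sampling epoch may be counted on either side of it, and a server may be stuck forever. Both possibilities can arise in weak limits. We call server $a$ \emph{live} if $R_a<\infty$, and let $\kappa_i$ be the number of live servers at station $i$.

Let $\psi_i$ be the function $\psi$ associated with $G_i$. For $\bs z\in(0,\infty)^n$ and $\bs k\in\mathbb N_0^n$, define
\[
\ell_i(\bs z):=q_{i0}+\sum_{j=1}^nq_{ij}z_j,\qquad
\Psi_{\theta,\bs k}(\bs z):=\sum_{i=1}^n\lambda_i(z_i-1)+\sum_{i=1}^nk_i\,\psi_i\!\left(\frac{\ell_i(\bs z)}{z_i}\right).
\]
Note that $\ell_i$ does not depend on $z_i$, and that $\ell_i(\bs1)=1$. We write $\bs z^{\bs x}:=\prod_iz_i^{x_i}$.

\begin{proposition}\label{prop:exp}
Let $\bs X$ be a free process with parameter $\theta$. Almost surely $\bs X(t)/t\to\bs v_\theta(\bs\kappa)$, where the map
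\[
\bs v_\theta(\bs k):=\bs\lambda-(I-Q^\top)\big(k_i/\E[G_i]\big)_{i=1}^n
\]
is injective. If $\PP(\bs\kappa=\bs k)>0$, then for all $\bs z\in(0,\infty)^n$, with $t$ and $u$ running through $\Delta\mathbb N$,
\begin{equation}\label{eq:exp}
\lim_{t\to\infty}\frac1t\log\,\limsup_{u\to\infty}\E\big[\bs z^{\bs X(u+t)-\bs X(u)}\,\big|\,\bs\kappa=\bs k\big]=\Psi_{\theta,\bs k}(\bs z).
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from the strong law of large numbers and the invertibility of $I-Q$. For the second, put $w_i:=\ell_i(\bs z)/z_i$. Integrating out $\bs A$ and $J$, the expectation in \eqref{eq:exp} equals
\[
e^{t\sum_i\lambda_i(z_i-1)}\;\E\Big[\prod_aw_{i(a)}^{\,D_a(u+t)-D_a(u)}\,\Big|\,\bs\kappa=\bs k\Big].
\]
Condition further on $R$. The conditional expectation of the product is at most
$\prod_a\E[\max\{w_{i(a)},1\}^{1+U_a(t)}]$,
which is finite and does not depend on $u$ or $R$. Hence the event that some live server has $R_a>u-1$ contributes nothing as $u\to\infty$.

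Outside this event, the increment $D_a(u+t)-D_a(u)$ of a live server lies between the numbers of epochs $\tau_{a,l}$ in $(u,u+t-1]$ and in $(u-1,u+t]$. Given $R$, these bounds are independent across servers, and Lemma~\ref{lem:ren} applies to both. So each live server at station $i$ contributes a factor $e^{t\psi_i(w_i)+o(t)}$, uniformly in $u$ and $R$. The other servers contribute a factor $1$.
\end{proof}

\subsection{Conditioning on long queues}
Conditioning only on long queues is not enough. With heavy tails, a long queue may be caused by an enormous service time, and in the limit the station may have no live server. We therefore also require that each queue has recently been seen to decrease. For $L\in\Delta\mathbb N$ and $K\in\mathbb N$, define
\[
E_K:=\big\{M_i(0)\geqslant K\ \text{ and }\ M_i((i-n)L)<M_i((i-n-1)L),\ \text{ for }i=1,\ldots,n\big\}.
\]
This event is determined by finitely many periodic snapshots of $\bs M$. The point of the next lemma is that $L$ does not depend on $K$.

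\begin{lemma}\label{lem:EK}
Let $\theta$ be stable, with all $G_i$ unbounded, and put $\bar c:=\max_ic_i$. There is an $L\in\Delta\mathbb N$ such that $\PP(E_K)>0$ for all $K$. For $K\geqslant\bar c$, the residual service times $R_a$ at time $0$ satisfy
\begin{equation}\label{eq:tight}
\PP\Big(\min_{a:\,i(a)=i}R_a>x\,\Big|\,E_K\Big)\leqslant\frac{\PP(G_i>x)}{\PP(G_i>nL)},\qquad x\geqslant0,\quad i=1,\ldots,n.
\end{equation}
\end{lemma}

\begin{proof}
We fill the stations one at a time, blocking each with long services that end in prescribed windows. For each station, fix a shortest route by which external customers can reach it. Order the stations by decreasing length of this route, and call this the \emph{filling order}. The route to a station then passes only through stations that come later in the order.

Choose $b$ with $\PP(G_j\leqslant b)>0$ for all $j$, and choose $L\in\Delta\mathbb N$ with $L>2+n\bar cb$. Given $K$, put $K':=K+2\bar c$ and $h:=1+nK'b$. As $G_i$ is unbounded, there are arbitrarily large $s_i$ with $\PP(s_i<G_i\leqslant s_i+1)>0$. Select the $s_i$ in reverse filling order, and then select a large $T\in\Delta\mathbb N$, in such a way that the times
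\[
u_i:=T+(i-1)L-s_i
\]
lie in $(0,T-h)$ and increase along the filling order with gaps larger than $h$.

Consider the following scenario. The network is empty at time $0$. For each $i$, a batch of $K'$ customers enters during $(u_i,u_i+1]$ and follows the chosen route to $i$, with all service times on the way at most $b$. The first $c_i$ services of this batch at station $i$ have lengths in $(s_i,s_i+1]$, and the next $c_i$ have lengths exceeding $nL$. There are no other external arrivals in $[0,T+nL]$.

At a station through which a batch passes, the $j$-th departure occurs at most $jb$ after the $j$-th arrival. Hence the $j$-th customer of batch $i$ to reach station $i$ does so by time $u_i+1+njb$. In particular each batch is in place before the next one enters, and all are in place by time $T$. Number the service times at each station in order of their start, and the routing decisions in order of completion. Apart from the initial state and the arrivals in a bounded interval, the scenario then restricts finitely many of these variables, with deterministic indices. It therefore has positive probability.

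In this scenario, the first $c_i$ services of batch $i$ at station $i$ end in
\[
(u_i+s_i,\;u_i+s_i+2+n\bar cb\,]\subset(T+(i-1)L,\;T+iL),
\]
and no other services end in $[T,T+nL]$. So $M_i(T+iL)<M_i(T+(i-1)L)$ and $M_i(T+nL)\geqslant K$ for all $i$. By stationarity, $\PP(E_K)>0$.

On $E_K$, every station has completed a service in $(-nL,0]$, and all servers are busy at time $0$. Thus station $i$ has a service in progress with age $y\leqslant nL$. Given all arrivals, service starts, completions and routing decisions up to time $0$, its residual exceeds $x$ with probability $\PP(G_i>y+x)/\PP(G_i>y)$. This gives \eqref{eq:tight}.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $\theta^{(K)}$ be stable parameters that converge to $\theta'\in\mathscr T$ as $K\to\infty$ along a sequence, and suppose that $E_K$ has positive probability under $\theta^{(K)}$. Along a subsequence, the conditional law of $(\bs M(t)-\bs M(0))_{t\in\Delta\mathbb N}$ given $E_K$ converges to the law of a free process with parameter $\theta'$. Its vector $R$ is the limit in law of the residual service times at time $0$.
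\end{lemma}

\begin{proof}
For large $K$ we have $\bs c^{(K)}=\bs c'$, and on $E_K$ all servers are busy. Under the conditional law, define $\bs X^{(K)}$ by \eqref{eq:free}, using the residual service times at time $0$, the primitives of the network after time $0$, and the upper bound in \eqref{eq:D}. This is a free process with parameter $\theta^{(K)}$. It agrees with $\bs M(\cdot)-\bs M(0)$ up to time $t$ whenever $\Xi(t)\leqslant K-\max_ic_i'$, and the probability of this event tends to one.

The collection $(\bs A,J,R,\sigma,D)$, with time restricted to $\Delta\mathbb N$, is tight in the product topology, because $[0,\infty]$ is compact and $D_a(t)\leqslant\Xi(t)$. Take a weak limit. It inherits the independence relations, and in it $\bs A$, $J$ and $\sigma$ have the laws prescribed by $\theta'$. Condition \eqref{eq:D} says that, for every $l\geqslant0$, $D_a(t)\leqslant l$ implies $\tau_{a,l}\geqslant t$, and $D_a(t)>l$ implies $\tau_{a,l}\leqslant t$. This is a closed condition, so it also holds in the limit. Since \eqref{eq:free} is a continuous function of the integer-valued variables $(\bs A,J,D)$, the claim follows.
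\end{proof}

\section{Identifiability}\label{sec:id}

We can now state the main result. Primes indicate quantities that belong to a second parameter $\theta'$.

\begin{theorem}\label{thm:id}
Consider {\rm(S1)} with any $\Delta>0$, or {\rm(S2)} with any $\beta>0$. Let $\theta$ be stable and satisfy Assumption~\ref{ass}, and let $\theta'$ be any stable parameter with $\mathcal L(\theta')=\mathcal L(\theta)$. Then
\[
Q'=Q,\qquad\bs\lambda'=\bs\lambda,\qquad\bs p'=\bs p,
\]
and $G_i'$ has the same distribution as $G_i$ for every $i$ with $c_i'=c_i$.

More generally, these conclusions hold for every $\theta'\in\mathscr T$ that is the limit of stable parameters $\theta^{(\nu)}$ with $\mathcal L(\theta^{(\nu)})\to\mathcal L(\theta)$.
\end{theorem}

The second statement is what we need for consistency. We first show that the exponent determines the network, and then deal with censoring and Poisson sampling. The proof is completed in Subsection~\ref{ssec:proof}.

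\subsection{Recovering the network from its exponent}
We call a function on an interval $(0,\varepsilon)$ \emph{analytic at $0$} if, for small $y>0$, it is the sum of a convergent power series in $y$.

\begin{lemma}\label{lem:abel}
Let $f_1,\ldots,f_d$ be smooth on $(0,\varepsilon)$, and let $b_1,\ldots,b_d$ be distinct real numbers. Suppose that, for small $y>0$ and small $|t|$,
\[
\sum_{j=1}^df_j\Big(\frac y{1+tb_j}\Big)=H(y,t),
\]
where $H$ is real-analytic in a neighborhood of $(0,0)$. Then $f_1$ is the sum of a multiple of $\log y$, a polynomial in $1/y$, and a function analytic at $0$.
\end{lemma}

\begin{proof}
Put $\vartheta:=y\,{\rm d}/{\rm d}y$ and $\vartheta^{(r)}:=\vartheta(\vartheta+1)\cdots(\vartheta+r-1)$, with $\vartheta^{(0)}$ the identity. By induction on $r$,
\[
\frac{\partial^r}{\partial t^r}f\Big(\frac y{1+tb}\Big)=\Big(\frac{-b}{1+tb}\Big)^r\,(\vartheta^{(r)}f)\Big(\frac y{1+tb}\Big).
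\]
Setting $t=0$, we see that $\sum_jb_j^r\,\vartheta^{(r)}f_j$ is analytic at $0$. For $r=0,\ldots,d-1$, apply $(\vartheta+r)\cdots(\vartheta+d-1)$ to conclude that $\sum_jb_j^r\,\vartheta^{(d)}f_j$ is analytic at $0$. The Vandermonde matrix $(b_j^r)$ is invertible, so $\vartheta^{(d)}f_1=\sum_{l\geqslant0}h_ly^l$ is analytic at $0$. One solution of this linear differential equation is
\[
\frac{h_0\log y}{(d-1)!}+\sum_{l\geqslant1}\frac{h_l\,y^l}{l(l+1)\cdots(l+d-1)},
\]
and the solutions of the homogeneous equation are spanned by $1,y^{-1},\ldots,y^{-(d-1)}$.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $\theta,\theta'\in\mathscr T$, with all $G_i$ non-lattice. Let $\bs k,\bs k'\in\mathbb N_0^n$, with $k_i\geqslant1$ for all $i$. If $\Psi_{\theta,\bs k}=\Psi_{\theta',\bs k'}$ on $(0,\infty)^n$, then $Q=Q'$, $\bs\lambda=\bs\lambda'$, and $k_i\psi_i=k_i'\psi_i'$ on $[1,\infty)$ for all $i$.
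\end{proposition}

\begin{proof}
Let $B$ be the set of stations $i$ for which $k_i'=0$ or $\ell_i'\neq\ell_i$. Steps (i) and (ii) establish that
\begin{equation}\label{eq:claim}
\text{for every $i\in B$ there is a station $j$ with $q_{ij}=1$ and $q_{ji}'=1$.}
\end{equation}
Suppose, to the contrary, that $i\in B$ and that there is no such $j$.

\medskip\noindent
(i) \emph{Isolating the term of station $i$.} Write $y:=z_i$, and let $\bs\zeta$ denote the other coordinates. The identity $\Psi_{\theta,\bs k}-\Psi_{\theta',\bs k'}=0$ contains three kinds of terms.
\begin{itemize}
\item[$\circ$] The terms $k_i\psi_i(\ell_i(\bs\zeta)/y)$ and $-k_i'\psi_i'(\ell_i'(\bs\zeta)/y)$.
\item[$\circ$] The terms $k_j\psi_j(y/\zeta_j)$ for which $q_{ji}=1$, and $-k_j'\psi_j'(y/\zeta_j)$ for which $q'_{ji}=1$.
\item[$\circ$] The linear terms, and the terms in which the argument of $\psi_j$ or $\psi_j'$ has a positive finite limit as $y\downarrow0$.
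\end{itemize}
In a term of the third kind, this limit is $1/\zeta_j$ times a positive affine function that does not involve $\zeta_j$. It differs from the exceptional point in property (c) for all $\bs\zeta$ outside a hyperplane. We can therefore fix a positive vector $\bs\zeta^0$ such that all terms of the third kind are real-analytic near $(y,\bs\zeta)=(0,\bs\zeta^0)$.

Each term of the first two kinds is a function of $y/\varphi(\bs\zeta)$, smooth for small positive arguments, where $\varphi$ is one of $\ell_i$, $\ell_i'$ and the coordinates $\zeta_j$. Let $\varphi_1=\ell_i,\varphi_2,\ldots,\varphi_d$ be the distinct affine functions that occur. They all equal $1$ at $\bs\zeta=\bs1$, so no two are proportional. The vectors $\nabla\varphi_r/\varphi_r(\bs\zeta^0)$ are thus distinct. For a suitable direction $\bs\xi$ we then have
\[
\varphi_r(\bs\zeta^0+t\bs\xi)=\varphi_r(\bs\zeta^0)\,(1+tb_r)
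\]
with distinct $b_1,\ldots,b_d$. After grouping the terms with the same $\varphi_r$, Lemma~\ref{lem:abel} applies. (If $n=1$, then $d=1$ and no direction is needed.)

The group of $\varphi_1$ contains no non-zero term other than $k_i\psi_i(\ell_i/y)$. Indeed, if $\ell_i'=\ell_i$, then $k_i'=0$ because $i\in B$. If $\ell_i=\zeta_j$, then $q_{ij}=1$. In that case $q_{ji}\neq1$ because the spectral radius of $Q$ is less than one, and $q_{ji}'\neq1$ by supposition. We conclude that, for small $x>0$,
\begin{equation}\label{eq:sing}
\psi_i(1/x)=-\gamma\log x+P(1/x)+h(x),
\end{equation}
where $\gamma\in\mathbb R$, $P$ is a polynomial without constant term, and $h$ is analytic at $0$.

\medskip\noindent
(ii) \emph{Excluding \eqref{eq:sing}.} First suppose that $P\neq0$. Then $\psi_i(w)\sim Cw^r$ as $w\to\infty$, for some $C>0$ and $r\geqslant1$. Fix any positive $\bs\zeta$ and let $y\downarrow0$. By property (b), the terms of the second and third kinds are $O(\log(1/y))$. Hence
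\[
k_i'\psi_i'\big(\ell_i'(\bs\zeta)/y\big)\sim k_iC\,\big(\ell_i(\bs\zeta)/y\big)^r,
\qquad\text{so that}\qquad
\lim_{w\to\infty}\frac{k_i'\psi_i'(w)}{w^r}=k_iC\Big(\frac{\ell_i(\bs\zeta)}{\ell_i'(\bs\zeta)}\Big)^r.
\]
The limit on the left does not depend on $\bs\zeta$. Thus $k_i'\neq0$ and $\ell_i/\ell_i'$ is constant, which means that $\ell_i=\ell_i'$. This contradicts $i\in B$.

Next suppose that $P=0$. Then $\gamma>0$, because $\psi_i(w)\to\infty$. For large $s$, substitute $x=\LG_i(s)$ in \eqref{eq:sing}. By property (a),
\[
e^{-s/\gamma}=x\,e^{-h(x)/\gamma}.
\]
The right-hand side is analytic at $x=0$ and has a simple zero there, so it has an analytic inverse. Consequently $\LG_i(s)=\sum_{l\geqslant1}g_l\,e^{-ls/\gamma}$ for all large $s$, with an absolutely convergent series. By the uniqueness theorem for Laplace transforms of signed measures, $G_i$ is concentrated on $\{1/\gamma,2/\gamma,\ldots\}$. This is again a contradiction, and \eqref{eq:claim} follows.

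\medskip\noindent
(iii) \emph{The routing matrix.} Let $i\in B$, and let $j$ be as in \eqref{eq:claim}. Since $q_{ij}=1$, we have $q_{ji}\neq1=q_{ji}'$, and so $j\in B$. A customer routed by $Q$ therefore never leaves $B$. As the spectral radius of $Q$ is less than one, $B$ is empty. In particular $Q=Q'$.

\medskip\noindent
(iv) \emph{Arrivals and services.} With $\delta_i:=k_i\psi_i-k_i'\psi_i'$, we now have
\begin{equation}\label{eq:rest}
\sum_{i=1}^n(\lambda_i-\lambda_i')(z_i-1)+\sum_{i=1}^n\delta_i\big(\ell_i(\bs z)/z_i\big)=0.
\end{equation}
For every $\bs w\in[1,\infty)^n$ there is a $\bs z\in(0,1]^n$ with $\ell_i(\bs z)/z_i=w_i$ for all $i$. To obtain it, let $z_i$ be the expected product of the factors $1/w_j$ over the successive stations $j$ on the route of a customer who starts at $i$, including the initial one. Taking all but one of the $w_j$ equal to $1$ in \eqref{eq:rest} shows that each $\delta_i$ is bounded on $[1,\infty)$.

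Now let $z_j\to\infty$, with the other coordinates equal to $1$. The argument of $\delta_j$ is $1/z_j$, and all other arguments are at least $1$. By property (b), $(\lambda_j-\lambda_j')(z_j-1)=O(\log z_j)$, so $\lambda_j=\lambda_j'$. Hence $\sum_i\delta_i(w_i)=0$ on $[1,\infty)^n$. Since $\delta_i(1)=0$ for all $i$, each $\delta_i$ vanishes on $[1,\infty)$.
\end{proof}

\begin{remark}\label{rem:lattice}
The proposition fails for lattice service times. If $\PP(G_i=l)=(1-a_i)a_i^{l-1}$ for $l\geqslant1$, then $\psi_i(w)=\log(a_i+(1-a_i)w)$. The service terms of $\Psi_{\theta,\bs1}$ then add up to
\[
\log\prod_{i=1}^n\big(a_iz_i+(1-a_i)\ell_i(\bs z)\big)-\sum_{i=1}^n\log z_i.
\]
If the affine factors have positive coefficients, they can be permuted among the stations. This preserves $\Psi_{\theta,\bs1}$ and in general changes $Q$.\hfill$\Diamond$
\end{remark}

\subsection{Censoring and Poisson sampling}
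Over one period, a queue of length $K$ changes by an amount of order one, whereas censoring produces fluctuations of order $\sqrt K$. This difference identifies $\bs p$.

\begin{lemma}\label{lem:cens}
Let $\theta$ be stable, with all $G_i$ unbounded. Let $\theta^{(\nu)}$ be stable, with $\theta^{(\nu)}\to\theta'\in\mathscr T$ and $\mathcal L(\theta^{(\nu)})\to\mathcal L(\theta)$. Under {\rm(S2)}, put $\Delta:=1$. Then $\bs p'=\bs p$, and along a subsequence the law of $(\bs M(t))_{t\in\Delta\mathbb Z}$ under $\theta^{(\nu)}$ converges to its law under $\theta$.
\end{lemma}

\begin{proof}
(i) \emph{Reduction of {\rm(S2)} to {\rm(S1)}.} Fix $\bs x_0,\ldots,\bs x_l\in\mathbb N_0^n$. For $\bs t\in(0,\infty)^l$, let $F_\theta(\bs t)$ be the probability that $l+1$ censored snapshots with gaps $t_1,\ldots,t_l$ equal $\bs x_0,\ldots,\bs x_l$. The probability that $\bs M$ jumps in an interval of length $h$ is at most $h\sum_i(\lambda_i+\lambda_i^{\rm eff})$. The functions $F_{\theta^{(\nu)}}$ are therefore bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, every subsequence has a locally uniform limit point $F$.

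Integrating $F_\theta$ against a product of Erlang densities with rate $\beta$ and shapes $r_1,\ldots,r_l$ gives
\[
\PP(\bs N_1=\bs x_0,\ \bs N_{1+r_1}=\bs x_1,\ \ldots,\ \bs N_{1+r_1+\cdots+r_l}=\bs x_l).
\]
By dominated convergence, $F-F_\theta$ thus integrates to zero against every polynomial times $e^{-\beta(t_1+\cdots+t_l)}$. Its Laplace transform, which is analytic, vanishes with all derivatives at $(\beta,\ldots,\beta)$. Hence $F=F_\theta$. Taking $\bs t=\bs1$ shows that the laws of the data also converge under (S1) with $\Delta=1$.

\medskip\noindent
(ii) \emph{Removing the censoring.} The observed counts are tight in $\nu$, and $p_i^{(\nu)}\to p_i'>0$. So the queue lengths are tight as well. Along a subsequence, $(\bs M(t))_{t\in\Delta\mathbb Z}$ under $\theta^{(\nu)}$ converges in law to some sequence $\bs M'$. Let $\bs M$ now refer to $\theta$. Then the $\bs p'$-thinning of $\bs M'$ and the $\bs p$-thinning of $\bs M$ have the same law. Thinning with given positive probabilities is injective on laws, since it acts on generating functions by the substitution $z\mapsto1-p+pz$. It thus suffices to prove that $\bs p'=\bs p$.

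Fix $i$. By \eqref{eq:Xi}, there is a function $\epsilon$ with $\epsilon(x)\to0$ as $x\to\infty$ such that
\begin{equation}\label{eq:incr}
\PP\big(M_i(0)=K,\ |M_i(\Delta)-M_i(0)|>x\big)\leqslant\epsilon(x)\,\PP(M_i(0)=K)
\end{equation}
for all $K$ and $x$, under $\theta$ and under every $\theta^{(\nu)}$. The inequality passes to $\bs M'$.

Suppose that $p_i\neq p_i'$. Of the pairs $(M_i(0),M_i(\Delta))$ and $(M'_i(0),M'_i(\Delta))$, let $(Y_0,Y_1)$ be the one with the smaller observation probability, and $(Z_0,Z_1)$ the other one. Let $r\in(0,1)$ be the ratio of the two probabilities. By injectivity, we may realize $(Z_0,Z_1)$ as the $r$-thinning of $(Y_0,Y_1)$. By Lemma~\ref{lem:EK} the observed count at station $i$ is unbounded, and hence so is $Z_0$.

Given $Z_0=K$ we have $Y_0\geqslant K$. Since $Z_0$ and $Y_1$ are conditionally independent given $Y_0$, \eqref{eq:incr} gives $\PP(Y_1<K/2\,|\,Z_0=K)\leqslant\epsilon(K/2)$. Given $(Y_0,Y_1,Z_0)$, the variable $Z_1$ is binomial with parameters $Y_1$ and $r$, so its point probabilities are $O(Y_1^{-1/2})$. For fixed $x$, it follows that
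\[
\PP(|Z_1-Z_0|\leqslant x\,|\,Z_0=K)\to0
\]
as $K\to\infty$ through the support of $Z_0$. For $x$ with $\epsilon(x)<1$, this contradicts \eqref{eq:incr} for the pair $(Z_0,Z_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}\label{ssec:proof}
It suffices to prove the second statement, as the first corresponds to a constant sequence. The proof has three steps.

\medskip\noindent
(i) By Lemma~\ref{lem:cens}, $\bs p'=\bs p$, and we may assume that the laws of the uncensored periodic snapshots converge. Take $L$ from Lemma~\ref{lem:EK}, applied to $\theta$. For each $K$ we can then choose $\nu_K\geqslant K$ with two properties. First, $E_K$ has positive probability under $\theta^{(\nu_K)}$. Second, the conditional laws of $(\bs M(l\Delta)-\bs M(0))_{l=1}^K$ given $E_K$, under $\theta$ and under $\theta^{(\nu_K)}$, are within $1/K$ in total variation.

Apply Lemma~\ref{lem:limit} to the constant sequence $\theta$, and then, along the resulting subsequence, to $\theta^{(\nu_K)}$. We obtain a free process $\bs X$ with parameter $\theta$ and a free process $\bs X'$ with parameter $\theta'$ that have the same law. By \eqref{eq:tight}, almost surely $\kappa_i\geqslant1$ for all $i$.

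\medskip\noindent
(ii) Choose $\bs k$ with $\PP(\bs\kappa=\bs k)>0$, and consider the set of paths $\bs x$ with $\bs x(t)/t\to\bs v_\theta(\bs k)$. By Proposition~\ref{prop:exp}, up to null sets, $\bs X$ lies in this set precisely when $\bs\kappa=\bs k$. Hence $\bs X'$ lies in it with positive probability. As $\bs v_{\theta'}$ is injective, this happens precisely when $\bs\kappa'=\bs k'$, for one particular $\bs k'$. The conditional laws of $\bs X$ given $\bs\kappa=\bs k$ and of $\bs X'$ given $\bs\kappa'=\bs k'$ are therefore equal. By \eqref{eq:exp}, $\Psi_{\theta,\bs k}=\Psi_{\theta',\bs k'}$. Proposition~\ref{prop:rigid} now gives $Q'=Q$, $\bs\lambda'=\bs\lambda$, and $k_i\psi_i=k_i'\psi_i'$ on $[1,\infty)$.

\medskip\noindent
(iii) Suppose that $c_i'=c_i$. Letting $\nu\to\infty$ in \eqref{eq:little} for $\theta^{(\nu)}$, we find $\lambda_i^{\rm eff}\,\E[G_i]=\lambda_i^{\rm eff}\,\E[G_i']$, so the two means are equal. Comparing the right derivatives of $k_i\psi_i$ and $k_i'\psi_i'$ at $1$ gives $k_i=k_i'$. Thus $\psi_i=\psi_i'$ on $[1,\infty)$, and by property (a) the two service-time distributions coincide.\hfill$\Box$

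\section{Estimator and consistency}\label{sec:est}

As moments we use the probabilities of finite patterns in the data. Enumerate all finite sequences of vectors in $\mathbb N_0^n$ as $\omega_1,\omega_2,\ldots$, in such a way that $\omega_j$ has length $l_j\leqslant j$. Based on $m$ snapshots, define
\[
\alpha_j(\theta):=\PP_\theta\big((\bs N_1,\ldots,\bs N_{l_j})=\omega_j\big),\qquad
\widehat\alpha_{j,m}:=\frac1m\sum_{k=1}^{m-l_j+1}\bs1\big\{(\bs N_k,\ldots,\bs N_{k+l_j-1})=\omega_j\big\},
\]
and put $\|\bs\alpha\|:=\sum_{j\geqslant1}2^{-j}|\alpha_j|$. Let $\Theta$ be a set of stable parameters that contains the true parameter $\theta_0$. The estimator $\widehat\theta_m$ is any measurable element of $\Theta$ with
\[
\|\bs\alpha(\widehat\theta_m)-\widehat{\bs\alpha}_m\|\leqslant\inf_{\theta\in\Theta}\|\bs\alpha(\theta)-\widehat{\bs\alpha}_m\|+\frac1m.
\]
One may take, for instance, the first suitable member of a sequence in $\Theta$ whose image under $\bs\alpha$ is dense in $\bs\alpha(\Theta)$. By the triangle inequality,
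\begin{equation}\label{eq:basic}
\|\bs\alpha(\widehat\theta_m)-\bs\alpha(\theta_0)\|\leqslant2\,\|\widehat{\bs\alpha}_m-\bs\alpha(\theta_0)\|+\frac1m.
\end{equation}

\begin{assumption}\label{ass:compact}
The closure of $\Theta$ in $\mathscr T$ is compact.
\end{assumption}

This does not require a parametric model, or loads that are bounded away from capacity. For any $\varepsilon>0$ and $\Lambda>1$, it holds for the set of all stable parameters for which $Q$ has spectral radius at most $1-1/\Lambda$ and, for all $i$,
\[
\max\big\{c_i,\ \lambda_i,\ 1/p_i,\ \E[G_i^{1+\varepsilon}],\ \E[G_i^{-\varepsilon}]\big\}\leqslant\Lambda.
\]

\begin{theorem}\label{thm:cons}
Consider {\rm(S1)} or {\rm(S2)}. Suppose that $\theta_0$ satisfies Assumption~\ref{ass} and $\Theta$ satisfies Assumption~\ref{ass:compact}. Then, almost surely as $m\to\infty$,
\[
(\widehat Q_m,\widehat{\bs\lambda}_m,\widehat{\bs p}_m)\to(Q_0,\bs\lambda_0,\bs p_0).
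\]
If $\bs c$ is the same throughout $\Theta$, then the estimated service-time distributions also converge almost surely to the true ones, in Wasserstein distance.
\end{theorem}

\begin{proof}
The queue lengths and residual service times form a regenerative Markov process. Its cycle length has finite mean, and has a density because it includes an independent exponential idle period. From almost every initial state, the process therefore converges in total variation to its stationary law \cite[Ch.~VI]{Asm}. So the Markov chain of states at the sampling epochs is ergodic under both schemes. The same is true of $(\bs N_k)$, which is a function of this chain and an independent i.i.d.\ sequence.

By the ergodic theorem, $\|\widehat{\bs\alpha}_m-\bs\alpha(\theta_0)\|\to0$ almost surely. On this event, \eqref{eq:basic} gives $\mathcal L(\widehat\theta_m)\to\mathcal L(\theta_0)$. By Assumption~\ref{ass:compact}, every subsequence of $(\widehat\theta_m)$ has a limit point in $\mathscr T$. The second statement of Theorem~\ref{thm:id} identifies the relevant components of this limit point.
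\end{proof}

In particular, suppose that the positive entries of $Q_0$ are known to be at least $q_{\min}>0$. Then, almost surely, the graph $\{(i,j):\widehat q_{ij,m}>q_{\min}/2\}$ equals the true directed topology for all large $m$.

\section{Phase-type service times}\label{sec:ph}

Our proof of identifiability uses events whose probability tends to zero. One may suspect that this rules out the usual rate of convergence. We show that it does not, at least at generic points of parametric families.

Let $\mathscr E\subset\mathbb R^d$ be open and connected. We call $(\theta(\bs\eta))_{\bs\eta\in\mathscr E}$ an \emph{analytic phase-type family} if the following holds.
\begin{itemize}
\item[$\circ$] The vector $\bs c$ is fixed, and each $G_i$ is of phase type with a fixed number of transient phases.
\item[$\circ$] The parameters $Q$, $\bs\lambda$ and $\bs p$, the initial phase distributions, and the phase transition rates are real-analytic in $\bs\eta$.
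\item[$\circ$] The loads satisfy $0<\varrho_i<c_i$ for all $i$ and $\bs\eta$.
\end{itemize}
Assumption~\ref{ass} is then automatic, and stability is verified in the proof below.

\begin{theorem}\label{thm:rate}
Consider {\rm(S1)} or {\rm(S2)}, and an analytic phase-type family for which $\bs\eta\mapsto\theta(\bs\eta)\in\mathscr T$ is injective. Let $\mathscr C\subset\mathscr E$ be compact, take $\Theta=\theta(\mathscr C)$, and write $\widehat\theta_m=\theta(\widehat{\bs\eta}_m)$. For Lebesgue-almost every true value $\bs\eta_0\in\mathscr C$,
\[
\widehat{\bs\eta}_m-\bs\eta_0=O_{\PP}(m^{-1/2}).
\]
\end{theorem}

\begin{proof}
The queue lengths and the numbers of servers in each phase form a Markov chain on a countable set. Its generator $\mathcal A_{\bs\eta}$ has bounded rates, and the empty state can be reached from every state.

\medskip\noindent
(i) \emph{Geometric ergodicity.} Fix $\bs\eta$. Let $Y_i$ be the expected amount of service that the customers now present have still to receive at station $i$. As a function of the state, $Y_i$ has bounded jumps, and
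\[
\mathcal A_{\bs\eta}Y_i=\varrho_i-\min\{M_i,c_i\},\qquad Y_i=\E[G_i]\,Z_i+O(1),\quad\text{where }\bs Z:=(I-Q^\top)^{-1}\bs M.
\]
Put $\bs u:=(I-Q^\top)^{-1}\bs1$, $\delta:=1/\max_iu_i$ and $y_i:=Y_i/(u_i\,\E[G_i])$. We have
\[
Z_i=M_i+\sum_jq_{ji}Z_j\leqslant M_i+(u_i-1)\max_j\frac{Z_j}{u_j}.
\]
Hence $y_i\leqslant(1-\delta)\max_jy_j+O(1)$ whenever $M_i<c_i$.

Let $V:=\sum_ie^{\varepsilon y_i}$, with $\varepsilon>0$ small. If $M_i\geqslant c_i$, a Taylor expansion gives $\mathcal A_{\bs\eta}e^{\varepsilon y_i}\leqslant-a\,e^{\varepsilon y_i}$ for a constant $a>0$. If $M_i<c_i$, then both $e^{\varepsilon y_i}$ and $\mathcal A_{\bs\eta}e^{\varepsilon y_i}$ are $O(V^{1-\delta})$. Therefore
\[
\mathcal A_{\bs\eta}V\leqslant-aV+CV^{1-\delta}.
\]
The sublevel sets of $V$ are finite. So an aperiodic uniformization of the chain satisfies a geometric drift condition towards a finite set, and is $V$-uniformly ergodic \cite[Thm.~16.0.1]{MT}. In particular $\theta(\bs\eta)$ is stable. Let $\Pi_{\bs\eta}$ map a function to the constant function equal to its stationary mean. On the Banach space of functions with $\sup|f|/V<\infty$, the operator $\mathcal A_{\bs\eta}$ then has $0$ as an isolated simple eigenvalue, with spectral projection $\Pi_{\bs\eta}$, and the norm of $e^{t\mathcal A_{\bs\eta}}-\Pi_{\bs\eta}$ decays exponentially.

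It follows, under both sampling schemes, that the indicators defining $\widehat\alpha_{j,m}$ have covariance at most $Cr^{k-l_j}$ in absolute value at lags $k\geqslant l_j$. Here $C$ and $r<1$ do not depend on $j$. Thus $\E|\widehat\alpha_{j,m}-\alpha_j(\theta_0)|\leqslant C'j/\sqrt m$, and by \eqref{eq:basic},
\begin{equation}\label{eq:rootm}
\|\bs\alpha(\widehat\theta_m)-\bs\alpha(\theta_0)\|=O_{\PP}(m^{-1/2}).
\end{equation}

\medskip\noindent
(ii) \emph{Analyticity of the moments.} Fix a point of $\mathscr E$, with its function $V$ and the corresponding Banach space. Any single transition changes $V$ by a bounded factor. Hence $\bs\eta\mapsto\mathcal A_{\bs\eta}$ is an analytic family of bounded operators on this space. Near the fixed point, the spectral projection for a small circle around $0$ is analytic and has rank one \cite[\S VII.1]{Kato}, and the rest of the spectrum stays in the open left half-plane. Since $\mathcal A_{\bs\eta}$ annihilates the constants, this projection is the limit of $e^{t\mathcal A_{\bs\eta}}$ as $t\to\infty$, and so equals $\Pi_{\bs\eta}$.

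Let $\mathsf B_{\bs x}$ be multiplication by $\prod_i\binom{M_i}{x_i}p_i^{x_i}(1-p_i)^{M_i-x_i}$. This operator is analytic in $\bs p$ on the complex domain $\max_i|1-p_i|<1$. Let $\mathsf T:=e^{\Delta\mathcal A_{\bs\eta}}$ under (S1), and $\mathsf T:=\beta(\beta I-\mathcal A_{\bs\eta})^{-1}$ under (S2). For $\omega_j=(\bs x_1,\ldots,\bs x_l)$, the moment $\alpha_j(\theta(\bs\eta))$ is the value of the constant function
\[
\Pi_{\bs\eta}\,\mathsf B_{\bs x_1}\mathsf T\,\mathsf B_{\bs x_2}\cdots\mathsf T\,\mathsf B_{\bs x_l}1.
\]
It is therefore real-analytic in $\bs\eta$.

\medskip\noindent
(iii) \emph{Rank.} Let $d'$ be the largest rank of the Jacobian of $(\alpha_1,\ldots,\alpha_r)$, over all $r$ and all $\bs\eta\in\mathscr E$. Fix an $r$ and a point at which it is attained. Near this point the rank is constant, and every $\nabla\alpha_j$ lies in the span of $\nabla\alpha_1,\ldots,\nabla\alpha_r$. If $d'<d$, the constant rank theorem provides a non-constant smooth curve along which $\alpha_1,\ldots,\alpha_r$, and hence all $\alpha_j$, are constant. This contradicts Theorem~\ref{thm:id} and the injectivity of the family.

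So some $d\times d$ minor of the Jacobian is an analytic function that does not vanish identically. Its zero set is Lebesgue-null. For $\bs\eta_0$ outside this set, $|\bs\eta-\bs\eta_0|\leqslant C\,\|\bs\alpha(\theta(\bs\eta))-\bs\alpha(\theta_0)\|$ in a neighborhood of $\bs\eta_0$. The map $\bs\eta\mapsto\theta(\bs\eta)$ is continuous and injective on the compact set $\mathscr C$, so Theorem~\ref{thm:cons} gives $\widehat{\bs\eta}_m\to\bs\eta_0$ almost surely. The claim now follows from \eqref{eq:rootm}.
\end{proof}

\section{Two counterexamples}\label{sec:ex}

Under periodic sampling, neither the finiteness of the numbers of servers nor the unboundedness of the service times can be dropped from Theorem~\ref{thm:id}. In both examples $\bs p=\bs1$ and $\Delta>0$ is arbitrary.

\medskip

\emph{Example 1: infinitely many servers.} We adapt the classical aliasing of a three-state cycle \cite{Spe}. Take three infinite-server stations, each with arrival rate $\lambda$ and exponential service times of rate $\mu$. Let $C$ be a cyclic permutation matrix and $q\in(0,1)$. We compare $Q=qC$ with $Q'=qC^\top$, for
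\[
\mu=\frac{2\pi}{\sqrt3\,q\Delta}.
\]
In both networks all loads equal $\varrho=\lambda/((1-q)\mu)$. Over one period, the customers present move independently according to the matrix $P=e^{\Delta\mu(Q-I)}$. The newcomers form independent Poisson counts, whose mean vector is $\varrho\,(I-P^\top)\bs1$ by stationarity. So $P$ and $\varrho$ determine the law of the snapshots.

The matrices $C$ and $C^\top$ have a common eigenbasis, in which their eigenvalues differ by $0$ or $\pm{\rm i}\sqrt3$. As $\Delta\mu q\sqrt3=2\pi$, the two networks have the same $P$. No amount of data reveals the direction of the ring. In contrast, if each station has any finite number $c>\varrho$ of servers, then Theorem~\ref{thm:id} separates the two directions.

\medskip

\emph{Example 2: bounded service times.} Take five single-server stations, with external arrivals only at station $1$, at rate $\lambda_1\in(0,1/(2\Delta))$. Let $G_1$ be uniform on $(\Delta,2\Delta)$, and let $G_2,\ldots,G_5$ be uniform on $(0,\Delta/3)$. Put $q_{12}=q_{13}=\frac12$ and $q_{40}=q_{50}=1$. In the first network $q_{24}=q_{35}=1$, and in the second $q_{25}=q_{34}=1$. Both networks are stable, and all service times are non-lattice.

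Departures from station $1$ are more than $\Delta$ apart, and each customer leaves the network within a further time $2\Delta/3$. So nobody waits downstream, and each customer appears there in at most one snapshot. Condition on the arrivals and on each customer's three service times. In both networks, a customer seen during its second service is then at station $2$ or $3$ with equal probability, and a customer seen during its third service is at station $4$ or $5$ with equal probability. These choices are independent across customers. The two topologies thus produce data with the same law.

\section{Concluding remarks}\label{sec:concl}

For stable finite-server networks with Poisson arrivals and unbounded non-lattice service times, censored snapshots determine the directed topology at every sampling frequency. When the numbers of servers are known, they determine the whole model. The reason is that a long queue keeps its servers working from one snapshot to the next, however far apart the snapshots are. Infinite-server networks have no such mechanism.

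The results are asymptotic, and several questions remain open.
\begin{itemize}
\item[$\circ$] \emph{Rates and computation.} We have not obtained a nonparametric rate of convergence, or bounds on how the required sample size grows with $n$, $\bs c$ and $\Delta$. Example~1 suggests that it can be very large when congestion is rare. The moments $\alpha_j(\theta)$ must in general be computed numerically, and we make no claim of computational efficiency.
\item[$\circ$] \emph{The remaining assumptions.} Remark~\ref{rem:lattice} shows that the exponent alone cannot handle lattice service times. We do not know whether the full law of the data can. We also leave open whether $\bs c$ is always identifiable.
\item[$\circ$] \emph{Other dynamics.} It would be natural to allow renewal arrivals, or the state-dependent routing proposed in \cite{GMRW}.
\end{itemize}

\end{document}
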